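\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{illustration}[theorem]{Illustration}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\IS}{\mathbb S}
\newcommand{\M}{\mathrm M}
\newcommand{\Mt}{\widetilde{\mathrm M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
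\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{center}
{\LARGE\scshape Honest Confidence Intervals\\ under Multiplicative Measurement Error:\\ Verifying versus Learning the Error Distribution\par}
\vspace{0.6cm}
{\small\scshape Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent
We consider $N$ observations of $Y=X\eps$ and $M$ additional observations of the error $\eps$. The target is the value at a point of the density of $X$, of one of its derivatives, or of the survival function. The density lies in a known Mellin--Sobolev ball and obeys known moment and supremum bounds. We construct confidence intervals whose finite-sample coverage requires no lower bound on the Mellin transform of the error. A moment bound and a weighted supremum bound suffice, and on the Mellin line $c=1$ the error distribution may be arbitrary.

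Let $a$ be the bias exponent of the functional, and suppose that an ordinary smooth error distribution of order $b\neq a+\frac14$ has been presumed correctly. The additional sample then contributes $M^{-\min\{1/2,\,a/d\}}$ to the expected length, with $d=2b-\frac12$. For sufficiently large class constants, this is optimal at every regular error distribution, including the uniform and the Pareto. For $a<b$ it is polynomially smaller than the error $M^{-a/(2b)}$ of the thresholded plug-in estimator. A data-driven interval attains the same length without a presumed distribution, on Besov-type classes of error densities whose singularities have dimension $\gamma<\frac12$. For $\gamma\ge\frac12$ and $b\ge1$ the optimal value on these classes is $d=2b-1+\gamma$, up to a factor $M^{o(1)}$ in the length.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ and $\eps$ be independent and strictly positive, and let $f$ be the density of $X$. The data consist of $N$ independent copies of
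\[
Y=X\eps
\]
and an independent sample of $M$ copies of $\eps$. We want to infer a linear functional $\lambda(f)$, such as $f(x_o)$ or $\IP(X>x_o)$. Multiplicative censoring \citep{Vardi} is the case of a uniform error.

The Mellin transforms satisfy $\M_Y=\M_X\M_\eps$, so inference requires a division by $\M_\eps$. The empirical version of $\M_\eps$ has a standard deviation of order $M^{-1/2}$. Following \citet{Neumann}, one therefore discards the frequencies at which it falls below this level. The other common practice is to declare the error distribution known. All frequencies are then available, but the conclusions may fail if the declaration is wrong.

We ask how short a confidence interval can be at a given error distribution if it has to remain valid at all others. Suppose that $|\M_\eps(t)|\asymp|t|^{-b}$ and that a spectral cut-off at $k$ leaves a bias of order $k^{-a}$. Estimating $\M_\eps$ frequency by frequency on $[-k,k]$ requires $M\gtrsim k^{2b}$. We show that valid inference with cut-off $k$ requires only
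\[
M\gtrsim k^{2b-1/2},
\]
although the signal-to-noise ratio of the empirical transform at frequency $k$ is then $k^{-1/4}$. The reason is that the bias of an approximate inverse $\psi$ of $\M_\eps$ is controlled, uniformly over a Mellin--Sobolev ball, by a single number: a weighted $L^2$-norm of $1-\psi\M_\eps$. This number can be bounded from the data more accurately than the function itself can be estimated.

\medskip
\noindent\textbf{Related Work and Contribution.}
For a known error distribution, pointwise estimation is treated by \citet{BG} and linear functionals by \citet{BCJ}. With an additional error sample, global risks are studied by \citet{Neumann} and \citet{Johannes} in the additive model and by \citet{BJS} in the multiplicative one. For local risks in the additive model see \citet{CL} and \citet{DRT}. Our starting point is the work of \citet{JS}. Their thresholded plug-in estimator of $\lambda(f)$ has a root mean squared error of order at most
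\[
N^{-a/(2s+2b)}+M^{-\min\{1/2,\,a/(2b)\}}
\]
when $f$ has regularity $s$ and $a\ne b$. They do not consider confidence intervals or lower bounds in $M$.

Asymptotic confidence bands in additive deconvolution are constructed by \citet{BDHM} for a known error, and by \citet{KS} with an error sample. Both impose conditions on the decay of the characteristic function. \citet{KSU} allow it to vanish, in a model with repeated measurements. To our knowledge, the optimal dependence of the length on the size of the error sample has not been determined. For signals in a known Mellin--Sobolev ball (Assumption~\ref{ass:main}) we prove the following.
\begin{itemize}
\item Any approximate inverse of $\M_\eps$ yields an interval with finite-sample coverage for all errors that obey a moment bound and a weighted supremum bound. On the line $c=1$ coverage holds for all error distributions (Theorem~\ref{thm:cover}).
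\item At each regular error distribution of order $b\ne a+\frac14$ (Definition~\ref{def:errors}), and for large class constants, the shortest possible expected length is of order
\begin{equation}\label{eq:intro}
N^{-a/(2s+2b)}+M^{-\min\{1/2,\;a/(2b-1/2)\}}
\end{equation}
(Theorems~\ref{thm:presumed} and~\ref{thm:lower}). The lower bound needs coverage only near that distribution, so assuming ordinary smoothness would not shorten the interval. At the same distributions the thresholded plug-in estimator errs by at least $M^{-a/(2b)}$ (Proposition~\ref{prop:plugin}).
\item One data-driven interval attains \eqref{eq:intro} for all ordinary smooth errors, with $b$ in a bounded range, whose densities have singularities of dimension at most a given $\gamma<\frac12$. The value $\frac12$ is critical. For $\gamma\ge\frac12$ and $b\ge1$, the denominator $2b-\frac12$ has to be replaced by $2b-1+\gamma$, up to a factor $M^{o(1)}$ in the length (Theorems~\ref{thm:dd} and~\ref{thm:lowerclass}).
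\end{itemize}

Several tools are borrowed. Enlarging an interval by its worst-case bias goes back to \citet{Donoho}. Estimating the squared norm of a residual on a fresh sample is the device behind the confidence balls of \citet{JL} and \citet{RvdV}, and \citet{LMR} use related $U$-statistics to check the bias of Wald intervals. Testing rates also limit confidence statements in sparse regression \citep{NvdG,CG}. Our pilot estimator combines wavelet-type thresholding \citep{DJKP}, which \citet{HR} apply to noisy operators, with the median of means \citep{NY}. The lower bounds keep the law of $Y$ fixed, as in \citet{Neumann}, and use random signs \citep{IS} and moment matching \citep{LNS}.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:model} introduces the model and the function classes. Section~\ref{sec:cert} constructs the interval and proves its coverage and an oracle-type inequality for its length. Section~\ref{sec:presumed} treats a presumed error distribution and Section~\ref{sec:unknown} an unknown one. The rates are collected in Illustration~\ref{ill:rates}. The appendix contains the lower bounds and two technical proofs.

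\section{Model Assumptions and Theoretical Background}\label{sec:model}

\subsection{The Multiplicative Measurement Model and the Mellin Transform}

We observe independent samples $Y_1,\dots,Y_N$ and $\eps_1,\dots,\eps_M$, with $M\ge9$. Their joint law and expectation are $\IP_{f,\eps}$ and $\E_{f,\eps}$. Fix $c\in\R$ and put $\sigma\coloneqq c-1$. We write $\iota$ for the imaginary unit, $\jb t\coloneqq(1+|t|^2)^{1/2}$, and $\|\cdot\|_q$ for the norm of $L^q(\R)$. The Lebesgue measure of a set $B$ is $|B|$.

The Mellin transform of a positive random variable $Z$ on the line $c$ is $\M_Z(t)\coloneqq\E[Z^{\sigma+2\pi\iota t}]$. If $Z$ has density $f_Z$, then
\[
\M_Z(t)=\int q_Z(u)e^{2\pi\iota tu}\dd u,\qquad q_Z(u)\coloneqq e^{cu}f_Z(e^u).
\]
We call $q_Z$ the \emph{profile} of $Z$. The density of $\ln Z$ is $e^{-\sigma u}q_Z(u)$. The empirical transform of the first sample is $\widehat\M_Y(t)\coloneqq N^{-1}\sum_iY_i^{\sigma+2\pi\iota t}$.

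For $L\ge1$, let $\cD(L)$ be the set of densities with
\[
\sup_{x>0}x^{2c-1}f_Z(x)=\sup_u e^{\sigma u}q_Z(u)\le L,\qquad \E[Z^{2\sigma}]=\int e^{\sigma u}q_Z(u)\dd u\le L .
\]
The next inequality is standard; compare \citet[Section~2]{JS}.

\begin{lemma}[Preliminary Inequality]\label{lem:prelim}
Let $F\in L^1\cap L^2$. If $f_Z\in\cD(L)$, then
\[
\E\Big|\int Z^{\sigma+2\pi\iota t}F(t)\dd t\Big|^2\le L\|F\|_2^2 .
\]
If $f\in\cD(L)$ and $\E[\eps^{2\sigma}]\le L$, the same holds for $Z=Y$ with $L^2$ in place of $L$.
\end{lemma}

\begin{proof}
The left-hand side equals $\int e^{\sigma u}q_Z(u)|\int e^{2\pi\iota tu}F(t)\dd t|^2\dd u$, so Plancherel's identity gives the first claim. For the second, note that $y^{2c-1}f_Y(y)=\E[\eps^{2\sigma}(y/\eps)^{2c-1}f(y/\eps)]\le L^2$.
\end{proof}

\subsection{Linear Functionals and Honest Intervals}

Fix $x_o>0$ and an integer $p\ge-1$. We consider
\[
\lambda(f)\coloneqq\int\Lambda(-t)\M_X(t)\dd t,\qquad \Lambda(-t)\coloneqq x_o^{-2\pi\iota t}\ell(t).
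\]
For $p\ge0$ we take $\ell(t)=(-1)^px_o^{-c-p}\prod_{j=0}^{p-1}(c+j+2\pi\iota t)$, which gives the $p$-th derivative of $f$ at $x_o$. For $p=-1$ we require $c\neq1$ and take $\ell(t)=\operatorname{sign}(\sigma)x_o^{-\sigma}(\sigma+2\pi\iota t)^{-1}$. This gives $\IP(X>x_o)$ if $c>1$, and $\IP(X\le x_o)$ if $c<1$. In all cases there is a real $\ell_0\ne0$ with
\begin{equation}\label{eq:ell}
|\ell(t)|\lesssim\jb t^p,\qquad \ell(t)(\iota t)^{p+2}=\ell_0t^{2p+2}+O(\jb t^{2p+1}).
\end{equation}

\begin{assumption}[Standing Assumption]\label{ass:main}
The numbers $s>\max\{p,0\}+\frac12$, $L,R\ge1$ and $\alpha\in(0,\frac12)$ are given, and $f$ belongs to
\[
\cF\coloneqq\big\{f\in\cD(L):\ \|\jb\cdot^s\M_X\|_2\le R\big\}.
\]
The error distribution belongs to $\cE$. Here $\cE\coloneqq\cD(L)$ if $c\ne1$, and $\cE$ is the set of all distributions on $(0,\infty)$ if $c=1$.
\end{assumption}

A known smoothness bound is needed for pointwise confidence intervals even without measurement error \citep{Low}. For errors in $\cE$ the transform $\M_\eps$ may decay arbitrarily fast or have zeros, and for $c=1$ the functional need not be identified. We set
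\[
a\coloneqq s-p-\tfrac12>0,\qquad g(t)\coloneqq|\Lambda(t)|\jb t^{-s}\lesssim\jb t^{-a-1/2},
\]
so that $|\lambda(f)|\le R\|g\|_2$ on $\cF$. Rates are expressed through
\[
\varrho_N\coloneqq N^{-a/(2s+2b)},\qquad \varrho_M(d)\coloneqq M^{-\min\{1/2,\,a/d\}},
\]
where $b$ is the order of the error defined below. Constants hidden in $\lesssim$ may depend on fixed parameters. They do not depend on $N$, on $M$, or on the member of a class over which a supremum is taken.

\begin{definition}[Honest Intervals]
A random interval $I$ is \emph{honest over} $\cE'\subseteq\cE$ if $\IP_{f,\eps}(\lambda(f)\in I)\ge1-\alpha$ for all $f\in\cF$ and all error distributions in $\cE'$. For $\cG\subseteq\cE'$ we put
\[
\Len(\cG\,|\,\cE')\coloneqq\inf_{I\text{ honest over }\cE'}\ \sup_{f\in\cF,\,f_\eps\in\cG}\E_{f,\eps}|I| .
\]
\end{definition}

Thus $\cE'$ is the set on which the interval must be valid, and $\cG$ is the set on which it should be short.

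\subsection{Classes of Error Distributions}

Let $\cT_0\coloneqq[-1,1]$ and $\cT_j\coloneqq\{2^{j-1}<|t|\le2^j\}$ for $j\ge1$. Fix real even Schwartz functions $K_0$ and $K$. The Fourier transform of $K_0$ equals $1$ on $\cT_0$. That of $K$ equals $1$ on $\{\frac12\le|t|\le1\}$ and vanishes near $0$. For $j\ge1$ put $K_j\coloneqq2^jK(2^j\cdot)$.

\begin{definition}[Error Classes]\label{def:errors}
Let $b>\frac12$, $r_\infty\ge1$ and $\gamma\in[0,1]$, and let $(C_l)_{l\ge1}$ be positive numbers.
\begin{enumerate}
\item[i)] The \emph{ordinary smooth} class $\cO_b$ consists of all $f_\eps\in\cD(L)$ with $|\M_\eps(t)|\ge\jb t^{-b}/r_\infty$ on $\R$.
\item[ii)] A density $f_\circ$ with profile $q_\circ$ and transform $\M_\circ$ is \emph{regular of order $b$} if it lies in $\cD(L')$ for some $L'$, is bounded away from zero on some interval, and there is $\kappa>|\sigma|/(2\pi)$ such that
\[
\int e^{2\pi\kappa|u|}q_\circ(u)\dd u<\infty,\qquad |\M_\circ(t)|\asymp\jb t^{-b}\ \text{ on }\ \IS\coloneqq\{t\in\mathbb C:|\operatorname{Im}t|\le\kappa\}.
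\]
Its neighbourhood $\cN(f_\circ)$ consists of all $f_\eps\in\cD(L)$ with $\frac12f_\circ\le f_\eps\le2f_\circ$ and $|\M_\eps/\M_\circ-1|\le\frac12$ on $\R$.
\item[iii)] The class $\cS_\gamma$ consists of the error densities with
\[
\int|K_j*q_\eps(u)|^{1/l}\dd u\le C_l\,2^{-j(1-\gamma)}\qquad\text{for all }j\ge0,\ l\ge1 .
\]
We put $\cG_{b,\gamma}\coloneqq\cO_b\cap\cS_\gamma$.
\end{enumerate}
\end{definition}

The restriction $b>\frac12$ loses nothing, because densities in $\cD(L)$ have square integrable transforms. Condition iii) is of Besov type. It says that the oscillations of $q_\eps$ at scale $2^{-j}$ are essentially confined to $2^{j\gamma}$ intervals of length $2^{-j}$. For $\gamma=1$ it holds, with suitable constants, for every bounded and rapidly decaying profile. The next lemma, proved in Appendix~\ref{app:tech}, identifies $\gamma$ as a dimension.

\begin{lemma}[Dimension of the Singular Set]\label{lem:sing}
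Let $S\subset\R$ be compact and nonempty, and put $d_S\coloneqq\min\{1,\dist(\cdot,S)\}$. Suppose that $|\{d_S\le x\}|\lesssim x^{1-\gamma}$ for $x\in(0,1)$. Suppose also that $q_\eps$ is bounded and is smooth outside $S$, where $|q_\eps^{(i)}(u)|\lesssim_{i,n}d_S(u)^{-i}\jb u^{-n}$ for all $i,n\ge0$. Then $f_\eps\in\cS_\gamma$ for suitable $(C_l)$.
\end{lemma}

\begin{example}[Standard Error Distributions]\label{ex:standard}
Write $z=\sigma+2\pi\iota t$, and let $b\ge1$ and $\theta>0$.
\begin{itemize}
\item The $\operatorname{Beta}(\theta,b)$ distribution with $\theta>-2\sigma$ has a transform proportional to $\Gamma(\theta+z)/\Gamma(\theta+b+z)$. Multiplicative censoring is the case $\theta=b=1$.
\item The Pareto distribution on $[x_*,\infty)$ with index $\theta>2\sigma$ has transform $\theta x_*^z/(\theta-z)$, so that $b=1$.
\item If $\ln\eps$ is gamma distributed with shape $b$ and rate $\theta>2\sigma$, the transform is $(1-z/\theta)^{-b}$.
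\end{itemize}
These formulas show that each distribution is regular of order $b$. Each also satisfies Lemma~\ref{lem:sing} with a single singular point and $\gamma=0$.
\end{example}

\section{Confidence Intervals - Arbitrary Error Distribution}\label{sec:cert}

\subsection{Construction}

Split the error sample into three disjoint parts of size $m\coloneqq\lfloor M/3\rfloor$. Let $\mathbb H$ be the real Hilbert space of all $F\in L^2$ with $F(-t)=\overline{F(t)}$, with inner product $\jb{F,G}=\int F\overline G$. Put $\mathrm e_i(t)\coloneqq\eps_i^{\sigma+2\pi\iota t}$.

A \emph{filter} is a bounded $\psi\in\mathbb H$ that vanishes outside $[-M^2,M^2]$. It may depend on the first part of the error sample, and it plays the role of $1/\M_\eps$. Its unobserved residual is
\[
D\coloneqq1-\psi\M_\eps .
\]

The second part corrects the filter on a deterministic set $A$, which is either empty or a bounded symmetric interval. Let $\widehat\M_\eps$ be the mean of the $\mathrm e_i$ over the second part, and define
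\[
\widehat D\coloneqq1-\psi\widehat\M_\eps,\qquad \psi^+\coloneqq\psi(1+\1_A\widehat D),\qquad \zeta\coloneqq\1_A\widehat D+\1_{A^c},\qquad v\coloneqq g|\psi|\max\{1,|\zeta|\}.
\]
The correction is needed only in Section~\ref{sec:unknown}. For $A=\emptyset$ we have $\psi^+=\psi$ and $\zeta=1$. The centre of the interval is
\[
\widehat\lambda\coloneqq\int\Lambda(-t)\psi^+(t)\widehat\M_Y(t)\dd t .
\]

The third part verifies the filter. With sums over distinct indices $i,j$ of that part, let
\[
U\coloneqq\frac1{m(m-1)}\sum_{i\ne j}\big\langle g\zeta(\psi\mathrm e_i-1),\,g\zeta(\psi\mathrm e_j-1)\big\rangle,\qquad
U'\coloneqq\frac1{m(m-1)}\sum_{i\ne j}\jb{v\mathrm e_i,v\mathrm e_j}^2 .
\]
Put $\nu\coloneqq2/\sqrt\alpha$ and
\[
\widehat\tau\coloneqq\begin{cases}L\|v\|_4^2,&c\ne1,\\ 2\sqrt{U'}+16\nu^2\|v\|_2^2/m,&c=1.\end{cases}
\]
The half-length and the interval are
\begin{equation}\label{eq:interval}
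\begin{split}
\widehat H&\coloneqq R\sqrt{U_+}+5\nu R\sqrt{\widehat\tau/m}+\nu LN^{-1/2}\|\Lambda\psi^+\|_2,\\
\widehat I&\coloneqq[\widehat\lambda-\widehat H,\widehat\lambda+\widehat H]\cap\big[-R\|g\|_2,\,R\|g\|_2\big].
\end{split}
\end{equation}

\subsection{Coverage and Oracle-type Inequality}

\begin{lemma}[Key Argument]\label{lem:key}
Let $V_1,\dots,V_m$, $m\ge2$, be i.i.d.\ square integrable elements of a real separable Hilbert space, and put $\tau\coloneqq(\E\jb{V_1,V_2}^2)^{1/2}$. Then $\Var\jb{V_1,F}\le\tau\|F\|^2$ for every vector $F$. Moreover, for every vector $x$, the statistic $W\coloneqq\frac1{m(m-1)}\sum_{i\ne j}\jb{V_i-x,V_j-x}$ satisfies
\[
\E\big(\sqrt{W_+}-\|\E V_1-x\|\big)^2\le16\,\tau/m .
\]
\end{lemma}

\begin{proof}
The covariance operator $\Sigma$ of $V_1$ satisfies $0\preceq\Sigma\preceq\E[V_1\otimes V_1]$, and the last operator has Hilbert--Schmidt norm $\tau$. Hence $\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}\le\tau$, which gives the first claim.

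Let $\mu=\E V_1-x$ and $V_i^0=V_i-\E V_1$. Then $W=\|\mu\|^2+W_1+W_2$, where
\[
W_1=\frac2m\sum_i\jb{\mu,V_i^0},\qquad W_2=\frac1{m(m-1)}\sum_{i\neq j}\jb{V_i^0,V_j^0}.
\]
We have $\E W_1^2\le4\tau\|\mu\|^2/m$ and $\E W_2^2=2\|\Sigma\|_{\rm HS}^2/(m(m-1))\le4\tau^2/m^2$. Further,
\[
\big|\sqrt{W_+}-\|\mu\|\big|\le|W_1|/\|\mu\|+\sqrt{|W_2|},
\]
where the first term is absent if $\mu=0$. The $L^2$-norm of the right-hand side is at most $(2+\sqrt2)\sqrt{\tau/m}$.
\end{proof}

For a bounded, compactly supported $F\in\mathbb H$, let $\tau(F)$ be the value of $\tau$ for $V_i=F\mathrm e_i$. By Fubini's theorem,
\[
\tau(F)^2=\iint|F(t)|^2|F(t')|^2\,\big|\E[\eps^{2\sigma+2\pi\iota(t-t')}]\big|^2\dd t\dd t',
\]
so $\tau(F)$ is nondecreasing in $|F|$. If $f_\eps\in\cD(L)$, then conditioning on $\eps_2$ and applying Lemma~\ref{lem:prelim} to $\eps_1$ gives
\begin{equation}\label{eq:tau}
\tau(F)\le L\|F\|_4^2 .
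\end{equation}

\begin{theorem}[Finite-Sample Coverage]\label{thm:cover}
Grant Assumption~\ref{ass:main}. For all $N\ge1$, all $M\ge9$, every filter $\psi$ and every $A$, the interval $\widehat I$ is honest over $\cE$.
\end{theorem}

\begin{proof}
The definitions give $\psi^+\M_\eps-1=\1_A(\widehat D-D)-\zeta D$. Therefore
\[
\widehat\lambda-\lambda(f)=Z_Y-Z_\eps-\int\Lambda(-t)\M_X(t)\zeta(t)D(t)\dd t,
\]
where
\[
Z_Y=\int\Lambda(-t)\psi^+(\widehat\M_Y-\M_Y)\dd t,\qquad Z_\eps=\int_A\Lambda(-t)\M_X\psi\,(\widehat\M_\eps-\M_\eps)\dd t .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:decomp}
|\widehat\lambda-\lambda(f)|\le|Z_Y|+|Z_\eps|+R\|g\zeta D\|_2 .
\end{equation}
By Chebyshev's inequality, each of the following four bounds fails with probability at most $\nu^{-2}=\alpha/4$.
\begin{itemize}
\item \textbf{Step I:} Conditionally on the error sample, Lemma~\ref{lem:prelim} gives $|Z_Y|\le\nu LN^{-1/2}\|\Lambda\psi^+\|_2$.
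\item \textbf{Step II:} Conditionally on the first part, $Z_\eps$ is the centred mean of $m$ variables $\jb{g\psi\1_A\mathrm e_i,F}$ with $\|F\|_2\le R$. By Lemma~\ref{lem:key},
\[
|Z_\eps|\le\nu R\sqrt{\tau(g\psi\1_A)/m}\le\nu R\sqrt{\tau(v)/m}.
\]
\item \textbf{Step III:} Condition on the first two parts. Lemma~\ref{lem:key} with $V_i=g\zeta\psi\mathrm e_i$ and $x=g\zeta$ gives
\[
\|g\zeta D\|_2\le\sqrt{U_+}+4\nu\sqrt{\tau(v)/m}.
\]
\item \textbf{Step IV:} We claim that $\tau(v)\le\widehat\tau$. For $c\ne1$ this is \eqref{eq:tau}. For $c=1$, condition on the first two parts and apply Lemma~\ref{lem:key} to the Hilbert--Schmidt operators $V_i=v\mathrm e_i\otimes v\mathrm e_i$ with $x=0$. Then $W=U'$ and $\|\E V_1\|=\tau(v)$. Since $|\mathrm e_i|=1$, we have $\E\jb{V_1,V_2}^2\le\|v\|_2^4\tau(v)^2$. Hence
\[
\tau(v)\le\sqrt{U'}+4\nu\|v\|_2\sqrt{\tau(v)/m}\le\sqrt{U'}+\tfrac12\tau(v)+8\nu^2\|v\|_2^2/m,
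\]
which is the claim.
\end{itemize}
When all four bounds hold, \eqref{eq:decomp} gives $|\widehat\lambda-\lambda(f)|\le\widehat H$.
\end{proof}

\begin{corollary}[Oracle-type Inequality]\label{cor:oracle}
Grant Assumption~\ref{ass:main}, and let $f_\eps\in\cD(L)$. There is a constant $\mathfrak c=\mathfrak c(L,R,\alpha)$ such that
\[
\E_{f,\eps}\widehat H\le\E_{f,\eps}\Big[R\|g\zeta D\|_2+\frac{\nu L}{\sqrt N}\|\Lambda\psi^+\|_2+\frac{\mathfrak c}{\sqrt M}\|v\|_4\Big].
\]
\end{corollary}

\begin{proof}
Condition on the first two parts, and note that $m\ge M/4$. By Lemma~\ref{lem:key} and \eqref{eq:tau}, the mean of $\sqrt{U_+}$ is at most $\|g\zeta D\|_2+4\sqrt{L/m}\,\|v\|_4$. This settles the case $c\ne1$. For $c=1$, the mean of $\sqrt{U'}$ is at most $\tau(v)\le L\|v\|_4^2$. The support condition on $\psi$ gives $\|v\|_2^2\le\sqrt2M\|v\|_4^2$. So the mean of $\widehat\tau$ is $\lesssim\|v\|_4^2$, and Jensen's inequality completes the proof.
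\end{proof}

\begin{remark}[The Price of Verification]
For a deterministic filter and $A=\emptyset$, the first two terms form the half-length of the interval based on the worst-case bias and Chebyshev's inequality when the error distribution is known. Validity over $\cE$ costs only the third term, of order $M^{-1/2}\|g\psi\|_4$. The corresponding term in the risk bound of \citet{JS} involves an $L^2$-norm. For a function of constant modulus on a frequency band of length $k$, the two norms differ by the factor $k^{1/4}$.
\end{remark}

\section{Confidence Intervals - Presumed Error Distribution}\label{sec:presumed}

In this section a candidate $f_\circ$ for the error density is given, with transform $\M_\circ$. The interval must be valid whether or not the candidate is correct.

\subsection{Upper Bound}

\begin{theorem}[Expected Length - Presumed Error Distribution]\label{thm:presumed}
Grant Assumption~\ref{ass:main}, and let $f_\circ\in\cO_b$. Define $\widehat I$ by \eqref{eq:interval} with
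\[
A=\emptyset,\qquad\psi=\1_{[-k,k]}/\M_\circ,\qquad k=\min\big\{N^{1/(2s+2b)},\,M^{2/(4b-1)}\big\}.
\]
Then $\widehat I$ is honest over $\cE$. If $a\ne b-\frac14$, then for all $f\in\cF$ and $f_\eps\in\cD(L)$,
\[
\E_{f,\eps}|\widehat I|\lesssim\varrho_N+\varrho_M\big(2b-\tfrac12\big)+\big\|g\1_{[-k,k]}(1-\M_\eps/\M_\circ)\big\|_2 .
\]
If $a=b-\frac14$, the second term is multiplied by $(\ln M)^{1/4}$.
\end{theorem}

\begin{proof}
Since $b>\frac12$, we have $k\le M^2$. Thus $\psi$ is a filter, and Theorem~\ref{thm:cover} gives the coverage. We bound the terms of Corollary~\ref{cor:oracle}. Outside $[-k,k]$ we have $D=1$, which contributes $O(k^{-a})$. As $p+b>-\frac12$,
\[
N^{-1/2}\|\Lambda\psi\|_2\lesssim N^{-1/2}k^{p+b+1/2}\le k^{-a}.
\]
Next, $\|v\|_4^4\lesssim\int_{-k}^k\jb t^{4(b-a)-2}\dd t$. This integral is bounded if $a>b-\frac14$, and it is $O(\ln M)$ if $a=b-\frac14$. If $a<b-\frac14$, then $M^{-1/2}\|v\|_4\lesssim M^{-1/2}k^{b-1/4-a}\le k^{-a}$. Finally, $k^{-a}\le\varrho_N+\varrho_M(2b-\frac12)$.
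\end{proof}

\subsection{Lower Bounds}

The next two results are proved in Appendix~\ref{app:lower}. In both, the error distribution at which the performance is measured is fixed.

\begin{theorem}[Lower Bound - Presumed Error Distribution]\label{thm:lower}
Grant Assumption~\ref{ass:main}. Let $f_\circ$ be regular of order $b>\frac12$, and let $L$ and $R$ be large enough, depending on $f_\circ$, $c$ and $s$. Then for all sufficiently large $N$ and $M$,
\[
\Len\big(\{f_\circ\}\,\big|\,\cN(f_\circ)\big)\gtrsim\varrho_N+\varrho_M\big(2b-\tfrac12\big).
\]
\end{theorem}

\begin{proposition}[Thresholded Plug-in Estimators]\label{prop:plugin}
Under the assumptions of Theorem~\ref{thm:lower}, let $\widehat w$ be a compactly supported function that depends only on the error sample and satisfies $|\widehat w|\le\sqrt M$. If $f_\eps=f_\circ$, then for all $N$ and all large $M$,
\[
\sup_{f\in\cF}\E_{f,\eps}\Big|\int\Lambda(-t)\widehat w(t)\widehat\M_Y(t)\dd t-\lambda(f)\Big|\gtrsim M^{-a/(2b)} .
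\]
\end{proposition}

The proposition covers the estimator of \citet{JS} with any deterministic cut-off, including the oracle choice.

\begin{corollary}[Optimal Length and Required Size of the Error Sample]\label{cor:main}
Under the assumptions of Theorem~\ref{thm:lower}, let $a\ne b-\frac14$. Then for large $N$ and $M$,
\[
\Len\big(\{f_\circ\}\,\big|\,\cE\big)\asymp\Len\big(\{f_\circ\}\,\big|\,\cN(f_\circ)\big)\asymp\varrho_N+\varrho_M\big(2b-\tfrac12\big).
\]
In particular, the known-error rate $\varrho_N$ is attainable if and only if $M\gtrsim N^{\max\{a,\,b-1/4\}/(s+b)}$.
\end{corollary}

\begin{proof}
We have $\cN(f_\circ)\subseteq\cE$, and $f_\circ\in\cO_b$ for a suitable $r_\infty$. Combine Theorems~\ref{thm:presumed} and~\ref{thm:lower}, and solve $\varrho_M(2b-\frac12)\lesssim\varrho_N$ for $M$.
\end{proof}

\section{Confidence Intervals - Unknown Error Distribution}\label{sec:unknown}

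Without a candidate, the filter has to be learned from the first part of the error sample. By Theorem~\ref{thm:cover}, a poor filter affects the length of the interval but never its coverage.

\subsection{A Data-Driven Filter}

Fix $\gamma\in[0,1]$ and $\delta\in(0,\frac1{36}]$. Put
\[
j_0\coloneqq\lceil\sqrt\delta\log_2M\rceil,\qquad j_1\coloneqq\lfloor2\log_2M\rfloor,\qquad A\coloneqq[-2^{j_0},2^{j_0}].
\]
Form $B\coloneqq\lceil\ln M\rceil$ disjoint blocks of size $\lfloor m/B\rfloor$ from the first part. For $0\le j\le j_1$, let $\widehat q_j(u)$ be the median of the $B$ block means of $\eps_i^\sigma K_j(u-\ln\eps_i)$. Each block mean is unbiased for $K_j*q_\eps(u)$. The pilot estimator of $\M_\eps$ is
\[
\Mt(t)\coloneqq\int\widetilde q_j(u)e^{2\pi\iota tu}\dd u\quad(t\in\cT_j),\qquad
\widetilde q_j\coloneqq\widehat q_j\1\{|\widehat q_j|\ge2\theta_j\},\qquad\theta_j\coloneqq\frac{2^{j/2}\ln M}{\sqrt M}.
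\]
Its accuracy is described by the next lemma, which is proved in Appendix~\ref{app:tech}.

\begin{lemma}[Accuracy of the Pilot Estimator]\label{lem:pilot}
For all large $M$, uniformly in $f_\eps\in\cD(L)\cap\cS_\gamma$, the following holds with probability at least $1-1/M$:
\[
\sup_A|\Mt-\M_\eps|\le M^{-1/3}\qquad\text{and}\qquad\int_{\cT_j}|\Mt-\M_\eps|^2\le2^{j\gamma}M^{\delta-1}\quad\text{for all }j\le j_1 .
\]
\end{lemma}

An $L^2$-bound does not keep $\Mt$ away from zero, so we remove its smallest values at each level. Let $e_j\coloneqq0$ for $j\le j_0$, and $e_j^2\coloneqq2^{j\gamma}M^{\delta-1}$ for $j>j_0$. Define
\[
\vartheta_j\coloneqq\max\Big\{x\ge0:\ x^2\,\big|\{t\in\cT_j:|\Mt(t)|<x\}\big|\le e_j^2\Big\}.
\]
The maximum exists because the left-hand side of the condition is nondecreasing, left-continuous and unbounded in $x$. A level $j\le j_1$ is \emph{kept} if
\begin{equation}\label{eq:keep}
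\vartheta_j^2\ge\max\big\{2^{2js}/N,\ 2^{-j/2}/M\big\}.
\end{equation}
On each kept $\cT_j$ we set $\psi\coloneqq\1\{|\Mt|\ge\vartheta_j\}/\Mt$, and elsewhere $\psi\coloneqq0$. The second entry in \eqref{eq:keep} takes the place of the classical threshold $1/M$. Let $\widehat I_{\gamma,\delta}$ be the resulting interval \eqref{eq:interval}. Its construction does not use $b$, $r_\infty$, $(C_l)$ or the location of the singularities.

\begin{theorem}[Expected Length - Unknown Error Distribution]\label{thm:dd}
Grant Assumption~\ref{ass:main}. The interval $\widehat I_{\gamma,\delta}$ is honest over $\cE$. Let $\frac12<b\le1/(12\sqrt\delta)$.
\begin{enumerate}
\item[i)] If $\gamma\le\frac12-\sqrt\delta$ and $a\ne b-\frac14$, then
\[
\sup_{f\in\cF,\,f_\eps\in\cG_{b,\gamma}}\E_{f,\eps}|\widehat I_{\gamma,\delta}|\lesssim\varrho_N+\varrho_M\big(2b-\tfrac12\big).
\]
\item[ii)] If $\gamma\ge\frac12$, then
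\[
\sup_{f\in\cF,\,f_\eps\in\cG_{b,\gamma}}\E_{f,\eps}|\widehat I_{\gamma,\delta}|\lesssim\varrho_N+M^\delta\varrho_M(2b-1+\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Coverage follows from Theorem~\ref{thm:cover}. The length is bounded by a constant. We may therefore take $M$ large and condition on a first part that satisfies Lemma~\ref{lem:pilot}, at a cost of $O(1/M)$. It remains to bound the terms of Corollary~\ref{cor:oracle}. We use that, for $a',d>0$ and $x\ge1$,
\begin{equation}\label{eq:sum}
\sum_{j\ge0}2^{-ja'}\min\{1,2^{jd}/x\}\lesssim x^{-\min\{1,a'/d\}},
\end{equation}
with an extra factor $1+\ln x$ if $a'=d$.

\begin{itemize}
\item \textbf{Step I:} We show that $\vartheta_j\gtrsim2^{-jb}$ for all $j\le j_1$. Let $x=\frac12\inf_{\cT_j}|\M_\eps|\gtrsim2^{-jb}$. If $j\le j_0$, then $x\gtrsim M^{-1/12}$, so $|\Mt|\ge x$ on $\cT_j$. If $j>j_0$, then $|\Mt|<x$ implies $|\Mt-\M_\eps|>x$, and this happens on a set of measure at most $e_j^2/x^2$. In both cases $\vartheta_j\ge x$.

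Let $k$ be as in Theorem~\ref{thm:presumed}. By \eqref{eq:keep}, every level that is not kept satisfies $2^j\gtrsim k$, and so does every level $j>j_1$. On these levels $\psi=0$ and $\zeta D=1$. Together they contribute $O(k^{-a})$ to $\|g\zeta D\|_2$. On kept levels,
\[
|\psi|\le1/\vartheta_j\lesssim\min\big\{2^{jb},\ 2^{-js}\sqrt N,\ 2^{j/4}\sqrt M\big\}.
\]

\item \textbf{Step II:} The last bound gives
\[
\frac{\|\Lambda\psi\|_2^2}N\lesssim\sum_j2^{-2ja}\min\Big\{1,\frac{2^{2j(s+b)}}N\Big\},\qquad
\frac{\|g\psi\|_4^4}{M^2}\lesssim\sum_j2^{-4ja}\min\Big\{1,\frac{2^{j(4b-1)}}{M^2}\Big\}.
\]
Since $a<s+b$, \eqref{eq:sum} yields $N^{-1/2}\|\Lambda\psi\|_2\lesssim\varrho_N$. It also yields $M^{-1/2}\|g\psi\|_4\lesssim\varrho_M(2b-\frac12)$, up to a logarithm if $a=b-\frac14$.

\item \textbf{Step III:} Let $j>j_0$ be kept. On $\cT_j$ we have $D=1$ on a set of measure at most $e_j^2/\vartheta_j^2$, and $|D|\le|\Mt-\M_\eps|/\vartheta_j$ elsewhere. The definition of $\vartheta_j$ implies $\vartheta_j^2\ge e_j^2/|\cT_j|$. Hence
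\[
\int_{\cT_j}g^2|D|^2\lesssim2^{-j(2a+1)}\frac{e_j^2}{\vartheta_j^2}\lesssim2^{-2ja}\min\big\{1,\ 2^{j(2b-1+\gamma)}M^{\delta-1}\big\}.
\]
In case i) we have $M^\delta\le2^{j\sqrt\delta}\le2^{j(1/2-\gamma)}$, so the sum over $j$ is $\lesssim\varrho_M(2b-\frac12)^2$. In case ii), \eqref{eq:sum} with $x=M^{1-\delta}$ bounds the sum by a constant times $M^{2\delta}\varrho_M(2b-1+\gamma)^2$. The resulting rate also dominates the terms in $M$ from Steps I and II.

\item \textbf{Step IV:} On the kept levels inside $A$ we have $|\psi|\lesssim M^{1/12}$ and $|D|\le|\psi|M^{-1/3}\lesssim M^{-1/4}$. Since $\widehat D=D-\psi(\widehat\M_\eps-\M_\eps)$, it follows that $\E|\widehat D(t)|^2\lesssim M^{-1/2}$ there. These levels therefore contribute $O(1/M)$ to $\E\|g\zeta D\|_2^2$. Moreover, $\E\|\Lambda\psi^+\|_2^2\lesssim\|\Lambda\psi\|_2^2$.

Finally, let $F=g\psi\widehat D\1_A$, so that $\|v\|_4\le\|g\psi\|_4+\|F\|_4$. We have $\E\|F\|_2^2\lesssim M^{-1/3}$. The bound $|\widehat D|\le1+|\psi|\,\widehat\M_\eps(0)$ gives $\E\|F\|_\infty^2\lesssim M^{1/3}$. Thus
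\[
\E\|F\|_4^2\le\E\big[\|F\|_2\|F\|_\infty\big]\lesssim1,
\]
and $F$ adds $O(M^{-1/2})$ to the length.
\end{itemize}
Collecting the four steps proves both claims.
\end{proof}

\subsection{Lower Bound and Rates of Convergence}

\begin{theorem}[Lower Bound - Unknown Error Distribution]\label{thm:lowerclass}
Grant Assumption~\ref{ass:main}. Let $b\ge1$ and $\gamma\in[0,1]$, and let $L$, $R$, $r_\infty$ and each $C_l$ be large enough. Then for all sufficiently large $N$ and $M$,
\[
\Len(\cG_{b,\gamma}\,|\,\cO_b)\gtrsim\varrho_N+\varrho_M\big(2b-\tfrac12\big).
\]
If $\gamma>\frac12$, then also $\Len(\cG_{b,\gamma}\,|\,\cO_b)\gtrsim M^{-\delta}\varrho_M(2b-1+\gamma)$ for every $\delta>0$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Since $\cO_b\subseteq\cE$, and $\delta$ can be taken arbitrarily small, these bounds match those of Theorem~\ref{thm:dd}.

\begin{illustration}[Rates of Convergence - Honest Intervals]\label{ill:rates}
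Under the assumptions of Theorems~\ref{thm:lower} and~\ref{thm:lowerclass}, the optimal length $\Len(\cG\,|\,\cE)$ is $\varrho_N+\varrho_M(d)$, with $d$ as in Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}clccc@{}}
\toprule
&$\cG$&$d$&sharp up to&$\varrho_M(d)$ for $b=s=1$, $p=0$\\
\midrule
(1)&one regular density&$2b-\frac12$&constants&$M^{-1/3}$\\
(2)&$\cG_{b,\gamma}$, $\gamma<\frac12$&$2b-\frac12$&constants&$M^{-1/3}$\\
(3)&$\cG_{b,\gamma}$, $\frac12\le\gamma<1$&$2b-1+\gamma$&$M^{o(1)}$&$M^{-1/(2+2\gamma)}$\\
(4)&$\cG_{b,1}$&$2b$&$M^{o(1)}$&$M^{-1/4}$\\
\bottomrule
\end{tabular}
\caption{Optimal expected length of honest intervals. Rows (1) and (2) assume $a\ne b-\frac14$.}
\label{tab:rates}
\end{table}

By rows (1) and (2), being told a correct candidate does not improve the rate for the distributions of Example~\ref{ex:standard}. By rows (1) and (4), verifying a candidate is polynomially cheaper than learning an error density with no smoothness, whenever $a<b$. By Proposition~\ref{prop:plugin}, the thresholded plug-in estimator incurs the exponent $d=2b$ even at the distributions of Example~\ref{ex:standard}.
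\end{illustration}

\begin{remark}[Scope]
Finitely many intervals $\widehat I_{\gamma,\delta}$ can be intersected after dividing $\alpha$ among them, so one interval can be short for several values of $\gamma$. We have not determined the logarithmic factor at $a=b-\frac14$, nor the subpolynomial factors in rows (3) and (4). The constants in \eqref{eq:interval} come from Chebyshev's inequality and are conservative.
\end{remark}

\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}
\small

\bibitem[Belomestny and Goldenshluger(2020)]{BG}
Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 36--67.

\bibitem[Bissantz et~al.(2007)]{BDHM}
Bissantz, N., D\"umbgen, L., Holzmann, H. and Munk, A. (2007). Non-parametric confidence bands in deconvolution density estimation. \emph{J. R. Stat. Soc. B} 69, 483--506.

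\bibitem[Brenner~Miguel et~al.(2023)]{BCJ}
Brenner Miguel, S., Comte, F. and Johannes, J. (2023). Linear functional estimation under multiplicative measurement error. \emph{Bernoulli} 29, 2247--2271.

\bibitem[Brenner~Miguel et~al.(2024)]{BJS}
Brenner Miguel, S., Johannes, J. and Siebel, M. (2024). Multiplicative deconvolution under unknown error distribution. \emph{Electron. J. Stat.} 18, 4795--4850.

\bibitem[Cai and Guo(2017)]{CG}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

\bibitem[Comte and Lacour(2010)]{CL}
Comte, F. and Lacour, C. (2010). Pointwise deconvolution with unknown error distribution. \emph{C. R. Math. Acad. Sci. Paris} 348, 323--326.

\bibitem[Dattner et~al.(2016)]{DRT}
Dattner, I., Rei\ss, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22, 143--192.

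\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[Donoho et~al.(1996)]{DJKP}
Donoho, D.~L., Johnstone, I.~M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 508--539.

\bibitem[Hoffmann and Rei\ss(2008)]{HR}
Hoffmann, M. and Rei\ss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.} 36, 310--336.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Johannes(2009)]{Johannes}
Johannes, J. (2009). Deconvolution with unknown error distribution. \emph{Ann. Statist.} 37, 2301--2323.

\bibitem[Johannes and Siebel(2026)]{JS}
Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

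\bibitem[Juditsky and Lambert-Lacroix(2003)]{JL}
Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. \emph{Math. Methods Statist.} 12, 410--428.

\bibitem[Kato and Sasaki(2018)]{KS}
Kato, K. and Sasaki, Y. (2018). Uniform confidence bands in deconvolution with unknown error distribution. \emph{J. Econometrics} 207, 129--161.

\bibitem[Kato et~al.(2021)]{KSU}
Kato, K., Sasaki, Y. and Ura, T. (2021). Robust inference in deconvolution. \emph{Quant. Econ.} 12, 109--142.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Liu et~al.(2020)]{LMR}
Liu, L., Mukherjee, R. and Robins, J.~M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.} 35, 518--539.

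\bibitem[Low(1997)]{Low}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

\bibitem[Nemirovsky and Yudin(1983)]{NY}
Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Neumann(1997)]{Neumann}
Neumann, M.~H. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7, 307--330.

\bibitem[Nickl and van~de Geer(2013)]{NvdG}
Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41, 2852--2876.

\bibitem[Robins and van~der Vaart(2006)]{RvdV}
Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.

\bibitem[Vardi(1989)]{Vardi}
Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. \emph{Biometrika} 76, 751--761.

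\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Family of Models with the Same Law of \texorpdfstring{$Y$}{Y}}\label{app:family}

Let $f_\circ$ be regular of order $b$. Fix an integer $r\ge0$ and $\gamma\in(0,1]$ with $b>1-\gamma/2$. For a large integer $J$ put
\[
k\coloneqq J^{1/\gamma},\qquad w\coloneqq k/J=k^{1-\gamma}.
\]
The constant $\eta\in(0,1)$ will be chosen small, and then $J$ large. In this subsection implicit constants do not depend on $\eta$ or $J$. We write $O(k^{-\infty})$ for a quantity that is $O(k^{-n})$ for every $n$.

Put $t_\sigma\coloneqq\iota\sigma/(2\pi)$, which is an interior point of $\IS$. Suppose that $F$ is continuous on $\IS$, is holomorphic inside, decays rapidly, and restricts to an element of $\mathbb H$. Then $F$ is the Fourier transform of a real function $q_F$. Write $\|F\|_{i,\IS}\coloneqq\sum_\pm\|F(\cdot\pm\iota\kappa)\|_i$. A shift of the contour and Plancherel's identity give
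\begin{equation}\label{eq:strip}
|q_F(u)|\le e^{-2\pi\kappa|u|}\|F\|_{1,\IS},\qquad\int e^{4\pi\kappa|u|}q_F^2\le\|F\|_{2,\IS}^2,\qquad\int e^{-\sigma u}q_F=F(t_\sigma).
\end{equation}
So a perturbation of a profile preserves the total mass if its transform vanishes at $t_\sigma$. We ensure this with the factor
\[
Q(t)\coloneqq(t^2-t_\sigma^2)/k^2,
\]
which is nonnegative on $\R$.

\medskip
\noindent\textbf{Step I: The errors.}
Choose $u_1\in\R$ and $d_0>0$ such that $q_\circ$ is bounded away from zero on $[u_1-d_0,u_1+d_0]$. Let $h\ne0$ be real, even, smooth and supported in $[-d_0,d_0]$, with Fourier transform $\widehat h\ge0$. For $J<j\le2J$ put
\[
\omega_j(t)\coloneqq\widehat h(t/w-j)+\widehat h(t/w+j),\qquad
\Delta_j(t)\coloneqq\eta k^{-b}\,\frac{Q(t)\,e^{2\pi\iota u_1t}\,\omega_j(t)}{\M_\circ(t)} .
\]
For $\xi=(\xi_j)\in[-1,1]^J$, let $\Delta_\xi\coloneqq\sum_j\xi_j\Delta_j$ and $T_\xi(x)\coloneqq\sum_j\xi_j\cos(2\pi jx)$. Then $\M_\circ\Delta_\xi$ is the transform of the function $P_\xi=\sum_j\xi_jP_j$ given by
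\[
P_\xi(u_1+u)=\eta k^{-b}\,\frac{\sigma^2-\partial_u^2}{4\pi^2k^2}\big[2w\,h(wu)\,T_\xi(wu)\big].
\]
It is supported in $[u_1-d_0/w,u_1+d_0/w]$. Bernstein's inequality for trigonometric polynomials and Parseval's identity give
\begin{equation}\label{eq:P}
\|P_\xi^{(i)}\|_\infty\lesssim_i\eta k^{i-b}w\|T_\xi\|_\infty,\qquad\|P_\xi\|_2^2\lesssim\eta^2k^{-2b}w\sum_j\xi_j^2 .
\end{equation}

On $\IS$ the function $\widehat h$ decays faster than any power, and $\jb t/k\lesssim\jb{|\re t|/w-j}$. Hence $|\Delta_j(t)|\lesssim_n\eta\jb{|\re t|/w-j}^{-n}$ for every $n$. It follows that, on $\IS$,
\begin{equation}\label{eq:Delta}
\sum_j|\Delta_j|\lesssim\eta,\qquad\sup_{|\re t|\le k/2}\sum_j|\Delta_j(t)|=O(k^{-\infty}),\qquad\|\Delta_j\|_1\lesssim w .
\end{equation}
We take $\eta$ so small that $|\Delta_\xi|\le\frac12$ on $\IS$.

Call $\xi$ \emph{admissible} if $\|T_\xi\|_\infty\le2\sqrt J\ln J$. In that case $\|P_\xi\|_\infty\lesssim k^{1-\gamma/2-b}\ln k\to0$. For large $L$ and $J$, the function $q_\circ+P_\xi$ is therefore the profile of a density $f_{\eps,\xi}\in\cN(f_\circ)$, with transform $\M_\circ(1+\Delta_\xi)$.

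The supremum of $|T_\xi|$ is at most twice its maximum over a grid of $O(J)$ points. If the $\xi_j$ are independent and centred, Hoeffding's inequality thus gives, for large $J$,
\begin{equation}\label{eq:adm}
\IP\big(\|T_\xi\|_\infty>\sqrt J\ln J\big)\le J^{-2}.
\end{equation}

\medskip
\noindent\textbf{Step II: The signals.}
Fix $\beta\in(|\sigma|,2\pi\kappa)$ and let
\[
\M_*(t)\coloneqq\frac{C_*e^{-t^2}}{\beta^2+4\pi^2t^2},
\]
where $C_*$ is chosen so that $\M_*(t_\sigma)=1$. This is the Mellin transform of a density $f_*$. Its profile $q_*$ is the convolution of a Gaussian function with $e^{-\beta|u|}$, so $q_*\asymp e^{-\beta|u|}$. We assume that $f_*\in\cD(L/2)$ and $R\ge3\|\jb\cdot^s\M_*\|_2$.

With $n_0\coloneqq\lceil(r+1)b\rceil$, define
\[
G(t)\coloneqq k^{-s-1/2}\Big(\frac{\iota t}k\Big)^{p+2}Q(t)^{n_0}\,e^{-t^2/k^2}\,x_o^{2\pi\iota t}\,\big(k^be^{-2\pi\iota u_1t}\M_\circ(t)\big)^r .
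\]
On $\IS$ we have $|Q|\lesssim(\jb t/k)^2$ and $k^b|\M_\circ|\asymp(\jb t/k)^{-b}$. Hence
\begin{equation}\label{eq:G}
\big(1+k^{-p}\jb t^p\big)\big(1+k^b|\M_\circ(t)|\big)\,|G(t)|\lesssim k^{-s-1/2}e^{-(\re t)^2/(2k^2)}\qquad\text{on }\IS .
\end{equation}
Let $f_\xi$ be the function whose Mellin transform is
\[
\frac{\M_*+\eta G}{1+\Delta_\xi}=\M_*+\frac{\eta G}{1+\Delta_\xi}-\frac{C_*}{\beta^2+4\pi^2t^2}\cdot\frac{e^{-t^2}\Delta_\xi}{1+\Delta_\xi}.
\]
We check that $f_\xi\in\cF$. By \eqref{eq:G}, the second term has $\|\cdot\|_{1,\IS}$-norm $O(k^{1/2-s})$, which tends to zero. By \eqref{eq:Delta}, the last fraction has $\|\cdot\|_{1,\IS}$-norm $O(k^{-\infty})$. The factor in front of it acts as a convolution with a multiple of $e^{-\beta|u|}$. As $\beta<2\pi\kappa$, \eqref{eq:strip} shows that the profile of $f_\xi$ is $(1+o(1))q_*$, uniformly in $u$ and $\xi$. Both perturbations vanish at $t_\sigma$, so $f_\xi$ is a density in $\cD(L)$. Its Sobolev norm is at most $2\|\jb\cdot^s\M_*\|_2+O(\eta)$, which is at most $R$ for small $\eta$.

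For admissible $\xi$, the pair $(f_\xi,f_{\eps,\xi})$ gives $\M_Y=(\M_*+\eta G)\M_\circ$. \emph{Thus the law of $Y$ does not depend on $\xi$.}

\medskip
\noindent\textbf{Step III: The functional.}
By \eqref{eq:Delta},
\begin{equation}\label{eq:lam}
\lambda(f_\xi)=\lambda(f_*)+\eta\Phi(\xi)+O(k^{-\infty}),\qquad\Phi(\xi)\coloneqq\int\frac{\Lambda(-t)G(t)}{1+\Delta_\xi(t)}\dd t .
\end{equation}
For $r\ge1$, the last factor of $G$ cancels the phase of $\Delta_j^r$:
\[
\int\Lambda(-t)G\sum_j\Delta_j^r\dd t=\eta^rk^{-s-1/2}\int\ell(t)\Big(\frac{\iota t}k\Big)^{p+2}Q^{n_0+r}e^{-t^2/k^2}\sum_j\omega_j^r\dd t .
\]
The sum $\sum_j\omega_j^r$ is nonnegative and bounded, and its integral over $[k,3k]$ is $\gtrsim k$. By \eqref{eq:ell}, the integrand is a function of constant sign plus a remainder whose contribution is smaller by a factor $O(1/k)$. For $r=0$ the same argument applies without the sum. We obtain
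\begin{equation}\label{eq:main}
\Big|\int\Lambda(-t)G\sum_j\Delta_j^r\dd t\Big|\asymp\eta^rk^{-a}\quad(r\ge1),\qquad\Big|\int\Lambda(-t)G\dd t\Big|\asymp k^{-a}\quad(r=0).
\end{equation}

\begin{lemma}[Separation]\label{lem:sep}
Let $r\ge2$. Let $\mu_0$ and $\mu_1$ be centred distributions on $[-1,1]$ whose moments agree up to order $r-1$ and differ at order $r$. Let $\Pi_i$ be the law of $(f_\xi,f_{\eps,\xi})$, where $\xi\sim\mu_i^{\otimes J}$ and inadmissible values of $\xi$ are replaced by $0$. For every sufficiently small $\eta$ there are numbers $\lambda_0,\lambda_1$ such that, as $J\to\infty$,
\[
|\lambda_1-\lambda_0|\gtrsim\eta^{r+1}k^{-a}\qquad\text{and}\qquad k^a(\lambda(f)-\lambda_i)\to0\ \text{ in }\Pi_i\text{-probability}.
\]
\end{lemma}

\begin{proof}
Write $\E_i$ for the expectation under $\mu_i^{\otimes J}$, and put $\lambda_i=\lambda(f_*)+\eta\E_i\Phi$. For $n<r$ we have $\E_1\Delta_\xi^n=\E_0\Delta_\xi^n$. The difference $\E_1\Delta_\xi^r-\E_0\Delta_\xi^r$ is a fixed nonzero multiple of $\sum_j\Delta_j^r$.

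Expand $(1+\Delta_\xi)^{-1}$ up to order $r$. By \eqref{eq:Delta} and \eqref{eq:G}, the remainder contributes $O(\eta^{r+1}k^{-a})$ to $\Phi$. So \eqref{eq:main} gives $|\E_1\Phi-\E_0\Phi|\gtrsim\eta^rk^{-a}$ for small $\eta$.

By \eqref{eq:G} we have $|\Lambda G|\lesssim k^{-a-1}$. Changing one coordinate of $\xi$ therefore changes $\Phi$ by $O(k^{-a-1}w)=O(k^{-a}/J)$. The Efron--Stein inequality gives $\Var_i\Phi\lesssim k^{-2a}/J$. Together with \eqref{eq:adm} and \eqref{eq:lam}, this proves the claim.
\end{proof}

\subsection{Proofs of Section~\ref{sec:presumed}}

We use a standard reduction to testing; compare \citet{Low} and \citet{CG}.

\begin{lemma}[Two Priors]\label{lem:two}
Let $\Pi_0,\Pi_1$ be priors on $\cF\times\cE'$, and let $\overline\IP_0,\overline\IP_1$ be the resulting laws of the data. Put $\epsilon\coloneqq(1-2\alpha)/4$, and let $\lambda_0,\lambda_1$ be numbers at distance $\rho$. Suppose that
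\[
\operatorname{TV}(\overline\IP_0,\overline\IP_1)\le\epsilon\qquad\text{and}\qquad\Pi_i\big(|\lambda(f)-\lambda_i|>\rho/4\big)\le\epsilon\quad(i=0,1).
\]
Then every interval $I$ that is honest over $\cE'$ has expected length at least $\epsilon\rho/2$ under $\overline\IP_0$.
\end{lemma}

\begin{proof}
The event $E_i$ that $I$ meets $[\lambda_i-\rho/4,\lambda_i+\rho/4]$ has $\overline\IP_i$-probability at least $1-\alpha-\epsilon$. Hence $\overline\IP_0(E_0\cap E_1)\ge1-2\alpha-3\epsilon=\epsilon$. On $E_0\cap E_1$ we have $|I|\ge\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Appendix~\ref{app:family} with $\gamma=1$, so that $w=1$ and $k=J$. In each step the error density under $\Pi_0$ is $f_\circ$. We bound total variation distances by $\frac12\sqrt{\chi^2}$.

\begin{itemize}
\item \textbf{Step I: The term $M^{-2a/(4b-1)}$.} Take $r=2$ and $k=\lceil M^{2/(4b-1)}\rceil$. Let $\mu_0$ be the point mass at $0$, and let $\mu_1$ be uniform on $\{-1,1\}$. The law of $Y$ does not depend on $\xi$, so only the error sample matters.

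By \eqref{eq:P}, the matrix with entries $\Gamma_{jj'}\coloneqq\int e^{-\sigma u}P_jP_{j'}/q_\circ$ satisfies $\|\Gamma\|_{\rm op}\lesssim\eta^2k^{-2b}$. For admissible $\xi$ and $\xi'$,
\[
\int f_{\eps,\xi}f_{\eps,\xi'}/f_\circ=1+\xi^\top\Gamma\xi'\ge0 .
\]
Let $\xi,\xi'$ be independent with law $\mu_1^{\otimes J}$. Using \eqref{eq:adm} and $\cosh x\le e^{x^2/2}$, we get
\[
1+\chi^2(\overline\IP_1,\overline\IP_0)\le2J^{-2}+\E\exp(M\xi^\top\Gamma\xi')\le2J^{-2}+\exp\big(\tfrac12M^2J\|\Gamma\|_{\rm op}^2\big).
\]
The exponent is $\lesssim\eta^4M^2k^{1-4b}\le\eta^4$. For small $\eta$ and large $M$, Lemmas~\ref{lem:sep} and~\ref{lem:two} give a lower bound of order $k^{-a}$.

\item \textbf{Step II: The term $M^{-1/2}$.} Take $r=1$ and $\xi=x(1,\dots,1)$. The map $x\mapsto\lambda(f_\xi)$ is smooth, and its derivative at $0$ is
\[
-\int\Lambda(-t)(\M_*+\eta G)\sum_j\Delta_j\dd t .
\]
By \eqref{eq:Delta} and \eqref{eq:main}, we can fix $k$ so large that this derivative is nonzero. Compare $x=0$ with $x=x_1M^{-1/2}$, which is admissible for large $M$. The functionals differ by an amount of order $M^{-1/2}$. The $\chi^2$-divergence between the error samples is at most $e^{O(x_1^2)}-1$. Lemma~\ref{lem:two} applies for small $x_1$.

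\item \textbf{Step III: The term $\varrho_N$.} Take $r=0$ and $k=\lceil N^{1/(2s+2b)}\rceil$. Compare the signals with transforms $\M_*$ and $\M_*+\eta G$, both with error density $f_\circ$. By \eqref{eq:main}, the functionals differ by an amount of order $\eta k^{-a}$.

Under the first signal, $q_Y=q_**q_\circ\gtrsim e^{-\beta|u|}$. Note that $|\sigma|+\beta<4\pi\kappa$. By \eqref{eq:strip} and \eqref{eq:G}, the $\chi^2$-divergence for one observation of $Y$ is therefore at most a constant times
\[
\eta^2\|G\M_\circ\|_{2,\IS}^2\lesssim\eta^2k^{-2s-2b}\le\eta^2/N .
\]
Lemma~\ref{lem:two} applies for small $\eta$.
\end{itemize}
The maximum of the three bounds has the claimed order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Given the error sample, the bias of the estimator is $\int\Lambda(-t)\M_X(\widehat w\M_\circ-1)\dd t$. Use the two signals of Step~III above, now with $k=\lceil CM^{1/(2b)}\rceil$. Their conditional biases differ by $\eta\int\Lambda(-t)G(\widehat w\M_\circ-1)\dd t$. By \eqref{eq:G},
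\[
\int|\Lambda G\widehat w\M_\circ|\lesssim\sqrt M\,k^{-a-b}\le C^{-b}k^{-a}.
\]
For large $C$, \eqref{eq:main} shows that the difference has modulus $\gtrsim k^{-a}$ for every error sample. The claim follows from Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowerclass}}

\begin{proof}
Let $f_\circ$ be the density of the third distribution in Example~\ref{ex:standard}. For large class constants we have $f_\circ\in\cG_{b,\gamma}$ and $\cN(f_\circ)\subseteq\cO_b$. The first claim then follows from Theorem~\ref{thm:lower}. Now let $\gamma>\frac12$. We use Appendix~\ref{app:family} with this $\gamma$, which is allowed because $b\ge1$.

\begin{itemize}
\item \textbf{Step I:} We show that $f_{\eps,\xi}\in\cS_\gamma$ for admissible $\xi$. By \eqref{eq:P}, $\|P_\xi^{(i)}\|_\infty\lesssim_ik^i$, with constants that do not depend on $r$ or $\eta$. The support of $P_\xi$ lies in an interval $S$ of length $2d_0k^{\gamma-1}$. For every $n$, the kernel $K$ is the $n$-th derivative of a Schwartz function. Integrating by parts when $2^j>k$ gives
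\[
|K_j*P_\xi(u)|\lesssim_n\min\{1,k2^{-j}\}^n\,\big(1+2^j\dist(u,S)\big)^{-n}.
\]
With $n=2l$ we obtain
\[
\int|K_j*P_\xi|^{1/l}\lesssim_l\min\{1,k2^{-j}\}\,(k^{\gamma-1}+2^{-j})\lesssim2^{-j(1-\gamma)} .
\]
Since $x\mapsto x^{1/l}$ is subadditive, $f_{\eps,\xi}\in\cG_{b,\gamma}$ when the $C_l$ are large enough.

\item \textbf{Step II:} Fix $\delta'\in(0,1)$ and an integer $r>2/\delta'$. Choose $J$ such that $k^{2b-1+\gamma-\delta'}\asymp M$. Let $\mu_0$ and $\mu_1$ have the densities $\frac12(1\pm\mathrm P_r)$ on $[-1,1]$, where $\mathrm P_r$ is the Legendre polynomial of degree $r$. They satisfy the conditions of Lemma~\ref{lem:sep}.

We pass from $\mu_0^{\otimes J}$ to $\mu_1^{\otimes J}$ one coordinate at a time. Consider coordinate $j$, and let $\xi^0$ be $\xi$ with $\xi_j$ replaced by $0$. By \eqref{eq:adm}, we have $\|T_{\xi^0}\|_\infty\le\sqrt J\ln J$ outside an event of probability $J^{-2}$. For such $\xi^0$, every value of $\xi_j$ is admissible. By \eqref{eq:P},
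\[
\chi\coloneqq\int\frac{e^{-\sigma u}P_j^2}{q_\circ+P_{\xi^0}}\dd u\qquad\text{satisfies}\qquad M\chi\lesssim Mk^{1-\gamma-2b}\asymp k^{-\delta'} .
\]
Let $\mathrm L_x$ be the likelihood ratio of the error sample for $\xi_j=x$ with respect to $\xi_j=0$. Under the latter law, $\E[\mathrm L_x\mathrm L_y]=(1+xy\chi)^M$. Since the moments of order below $r$ agree,
\[
\E\Big(\int\mathrm L_x\dd(\mu_1-\mu_0)(x)\Big)^2=\sum_{n\ge r}\binom Mn\chi^n\Big(\int x^n\dd(\mu_1-\mu_0)\Big)^2\le4\sum_{n\ge r}\frac{(M\chi)^n}{n!}\lesssim k^{-r\delta'} .
\]
The law of $Y$ never changes. Summing over the $J\le k$ coordinates gives
\[
\operatorname{TV}(\overline\IP_0,\overline\IP_1)\lesssim J\big(k^{-r\delta'/2}+J^{-2}\big)\to0 .
\]
\end{itemize}
Lemmas~\ref{lem:sep} and~\ref{lem:two} now give a lower bound of order $k^{-a}\asymp M^{-a/(2b-1+\gamma-\delta')}$. The first claim already contains the bound $M^{-1/2}$. As $\delta'$ is arbitrary, the second claim follows.
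\end{proof}

\section{Technical Proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:sing}]
For $j=0$ the claim follows from the rapid decay of $K_0*q_\eps$. Let $j\ge1$ and $n\ge1$, and fix $u\notin S$. Let $T(y)$ be the Taylor polynomial of $y\mapsto q_\eps(u-y)$ at $0$, of degree $n-1$. Then for all $y$,
\[
|q_\eps(u-y)-T(y)|\lesssim\big(|y|/d_S(u)\big)^n\jb y^n\jb u^{-n}.
\]
For $|y|\le d_S(u)/2$ this is Taylor's formula, and otherwise we bound the two terms separately. All moments of $K_j$ vanish, so $|K_j*q_\eps(u)|\lesssim(2^jd_S(u))^{-n}\jb u^{-n}$. We also have $|K_j*q_\eps(u)|\lesssim\jb u^{-n}$ for every $u$. Take $n=2l$, and split the integral according to the dyadic size of $2^jd_S(u)$:
\[
\int|K_j*q_\eps|^{1/l}\lesssim\int\big(1+2^jd_S(u)\big)^{-2}\jb u^{-2}\dd u\lesssim\sum_{i=0}^{j-1}4^{-i}2^{(i-j)(1-\gamma)}+4^{-j}\lesssim2^{-j(1-\gamma)} .\qedhere
\]
\end{proof}

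\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Write $q_j=K_j*q_\eps$ and $Z_j=\widehat q_j-q_j$, and put $W_j=|Z_j|\1\{|Z_j|>\theta_j\}$.

\begin{itemize}
\item \textbf{Step I:} The second moment of $\eps^\sigma K_j(u-\ln\eps)$ equals $\int e^{\sigma y}q_\eps(y)K_j(u-y)^2\dd y$. Both its supremum and its integral over $u$ are at most $L\|K_j\|_2^2$. The variance $\varsigma_j(u)$ of a block mean thus satisfies
\[
\|\varsigma_j\|_\infty+\|\varsigma_j\|_1\lesssim2^j\ln M/M=\theta_j^2/\ln M .
\]
If $|Z_j(u)|>x$, then at least $B/2$ block means deviate by more than $x$. Hence
\[
\IP(|Z_j(u)|>x)\le\big(4\varsigma_j(u)/x^2\big)^{B/2}.
\]
For $B\ge4$, integrating this tail bound gives
\[
\E W_j(u)^2\le8\varsigma_j(u)\big(4\varsigma_j(u)/\theta_j^2\big)^{B/2-1}\le8\varsigma_j(u)\,(C/\ln M)^{B/2-1}
\]
for some constant $C$. The last factor decays faster than any power of $M$. By Markov's inequality, with probability at least $1-1/M$ we have $\|W_j\|_2^2\le M^{-2}$ for all $j\le j_1$. On this event, also $\|W_j\|_1\le\|W_j\|_2^2/\theta_j\le M^{-1}$.

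\item \textbf{Step II:} Distinguishing whether $|Z_j|\le\theta_j$ and whether $|\widehat q_j|\ge2\theta_j$, we find
\[
|\widetilde q_j-q_j|\le3\min\{|q_j|,\theta_j\}+3W_j .
\]
Fix an integer $l\ge1/\delta\ge36$. Since $f_\eps\in\cS_\gamma$ and $\theta_j\ge M^{-1/2}$,
\[
\int\min\{|q_j|,\theta_j\}^2\le\theta_j^{2-1/l}C_l2^{-j(1-\gamma)}\le C_l\,2^{j\gamma}M^{\delta/2-1}(\ln M)^2 .
\]
For $j\le j_0$ we have $\theta_j\lesssim M^{-5/12}\ln M$, and therefore
\[
\int\min\{|q_j|,\theta_j\}\le C_l\theta_j^{1-1/l}=o(M^{-1/3}).
\]
\end{itemize}
On $\cT_j$, the difference $\Mt-\M_\eps$ is the Fourier transform of $\widetilde q_j-q_j$. The $L^1$-bounds give the first claim. The $L^2$-bounds and Plancherel's identity give the second.
\end{proof}

\end{document}
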